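\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Learning performance in inverse Ising problems\\ beyond the paramagnetic phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the learning curve of the ridge-penalized pseudolikelihood method when the number of samples is proportional to the number of spins $N$, with no assumption on the phase of the teacher. The teacher is an arbitrary spin distribution, subject to one proviso: its Hamiltonian contains independent Gaussian fields of strength $\gg N^{-1/2}$, or independent Gaussian couplings of strength $\gg N^{-1}$ between all pairs. This covers the Sherrington--Kirkpatrick model at every temperature and, in a vanishingly weak random field, diluted and lattice spin glasses at every temperature. We prove that the estimated couplings of a spin are asymptotically a deterministic vector plus noise with Gaussian marginals. The bias and the noise level are given by the unique solution of closed equations of state, which involve only one-replica averages over the teacher. The two scalar order parameters of the paramagnetic theory become quadratic forms in the spin configuration. Without the proviso the formulas can fail. For Ising teachers with bounded degrees and parameters, and with sufficiently many samples per spin, the penalty can be removed.
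\end{abstract}

\section{Introduction}

The inverse Ising problem asks for the couplings of a spin system given independent snapshots of it. The usual tool for large systems is the pseudolikelihood (PL) method~\cite{Besag}, which fits each spin to all the others. Much of its appeal lies at low temperature: in simulations it keeps working inside the spin-glass phase, where mean-field inversions break down~\cite{AE,NZB}.

The precise theory of the method covers the opposite regime. For $M=\alpha N$ samples of $N$ spins, learning curves were computed with the replica method by Bachschmid-Romano and Opper~\cite{BO} and by Berg~\cite{Berg} for dense teachers. Abbara, Kabashima, Obuchi and Xu~\cite{AKOX} treated sparse teachers through an ansatz that splits the estimator into a biased mean and a delocalized noise, and a ridge-penalized linear estimator was studied in~\cite{MOK}. These computations concern paramagnetic teachers, and strongly correlated data are posed as an open challenge in~\cite{AKOX}. Guarantees valid at low temperature exist~\cite{VMLC,GM}, but they are upper bounds on the error and do not give its value.

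Rigorous learning curves for convex regression are known for Gaussian and independent covariates~\cite{EK,SC}, for Gaussian mixtures~\cite{Lou}, and for designs or finite mixtures with asymptotically Gaussian projections~\cite{MS,Dan}. Non-Gaussian signal components are treated for linear factor models in~\cite{ML} and, conditionally, for designs with Lipschitz concentration in~\cite{Yaa}. A one-sample surrogate for non-Gaussian designs with general convex penalties is given in~\cite{Zha}. To our knowledge, none of these results applies to a spin glass at low temperature. Its correlation matrix can have extensive eigenvalues, the number of its states can be unbounded, and for lattice models even the qualitative structure of the states is disputed.

This paper shows that the learning curve can be found without knowing that structure. There are two parts. Theorem~\ref{thm:inverse} proves exact equations of state (EOS) for the ridge-penalized PL estimator whenever a single fourth moment $\iota$ of the teacher is small. It assumes no decay of correlations, no concentration of quadratic forms, no bound on the correlation matrix and no pairwise form. Theorem~\ref{thm:direct} proves that $\iota$ is small for \emph{every} teacher once a very weak Gaussian disorder is present. The Sherrington--Kirkpatrick (SK) model already contains this disorder. The sparse models of~\cite{AKOX} acquire it in a random field of strength $N^{-1/4}$, for example.

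Several ingredients have precedents. Adding one sample at a time follows El Karoui~\cite{EK}, and the control of the logistic curvature follows Bach~\cite{Bach}. Sample-dependent cavity variances appear in the adaptive TAP method~\cite{OW}, and class-dependent ones in~\cite{Lou}. Deriving uniqueness from a convex problem over functions is in the spirit of~\cite{MRSY}. The proof of Theorem~\ref{thm:direct} combines the idea of stochastic stability~\cite{AC,GG} with that of Wegner's estimate for random operators~\cite{Weg}.

Section~\ref{sec:form} fixes the setting and recalls the paramagnetic equations. Section~\ref{sec:details} states the results and proves them, with the longer computations deferred to the appendices. Section~\ref{sec:examples} gives three examples that mark the range of the theory, and Section~\ref{sec:summary} discusses what remains open.

\section{Formulation}\label{sec:form}

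\subsection{Inference framework}

We single out a spin $s_0$ and write $s=(s_1,\dots,s_N)$ for the others. A \emph{teacher} is a probability distribution $P$ on $\{\pm1\}^{N+1}$. The main case is
\begin{equation}\label{eq:ising}
P(s_0,s)\propto\exp\Big(\sum_{i<j}J^*_{ij}s_is_j+\sum_iB_is_i\Big),
\end{equation}
where the target is $J^*=(J^*_{0j})_{j=1}^N$. This form is needed only in Corollary~\ref{cor:zero}, so mismatched teachers are allowed elsewhere. Brackets $\Av{\cdot}$ denote the average over a fresh sample from $P$, primes mark independent replicas, and $C=\Av{ss^\top}$.

From $M$ independent samples the student computes
\begin{equation}\label{eq:est}
\hat J=\argmin_{J\in\R^N}\Big\{\sum_{\mu=1}^M\ell(s_0^\mu\,J\cdot s^\mu)+\frac{\lambda N}2|J|^2\Big\},\qquad \ell(h)=\log(1+e^{-2h}).
\end{equation}
Here $\lambda>0$ is fixed, and $\alpha=M/N$ tends to a positive finite limit. A student field can be included by freezing one of the spins to $+1$. The function $\psi=-\ell'=1-\tanh$ and the derivatives of $\ell$ satisfy
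\begin{equation}\label{eq:loss}
0<\psi<2,\qquad 0<\ell''\le1,\qquad |\ell'''|\le2\ell'',\qquad|\ell''''|\le4\ell''.
\end{equation}

The proofs use the rescaled variables
\[
u=\frac{s_0s}{\sqrt N},\qquad w=\sqrt N J,\qquad S=M\Av{uu^\top}=\alpha C .
\]
Thus $|u|=1$, $\Tr S=M$, and $\hat w=\sqrt N\hat J$ minimizes
\[
F(w)=\sum_\mu\ell(w\cdot u_\mu)+\frac\lambda2|w|^2 .
\]

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\Var X=\E|X-\E X|^2$. The quadratic Wasserstein distance between laws is $W_2$, and $z$ is a standard Gaussian variable. Positive constants $K,c$ do not depend on $N$ or $P$. One consequence of the Cauchy--Schwarz inequality is used often: for a random vector $y$ and a random tensor $e$,
\begin{equation}\label{eq:bessel}
M\Av{yy^\top}\preceq KI\quad\Longrightarrow\quad M|\Av{e\otimes y}|^2\le K\Av{|e|^2}.
\end{equation}

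\subsection{Revisiting the paramagnetic case}

For $\chi\ge0$, let $\hat h(g,\chi)$ be the unique solution of $h=g+\chi\psi(h)$. It is Lipschitz and increasing in both arguments. It describes the field on a training sample, given the cavity field $g$ that the sample would have had if it had been left out.

The theory of~\cite{AKOX}, for $\lambda=0$, takes the cavity field to be $s_0\bar J\cdot s+\sqrt Qz$, where $\bar J$ is the mean estimate. With $h=\hat h(s_0\bar J\cdot s+\sqrt Qz,\chi)$, its EOS can be written as
\begin{equation}\label{eq:scalar}
\E_z\Av{\psi(h)s_0s}=0,\qquad
\alpha\chi\,\E_z\Big\langle\frac{\ell''(h)}{1+\chi\ell''(h)}\Big\rangle=1,\qquad
Q=\alpha\chi^2\,\E_z\Av{\psi(h)^2}.
\end{equation}
Here $Q$ and $\chi$ are numbers. This presumes that every sample meets the same noise level and has the same leverage on the estimator. A teacher with several states need not behave in this way.

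\section{Details of the strongly correlated case}\label{sec:details}

\subsection{Equations of state and main results}

The unknowns are now a vector $\bar J$ and symmetric matrices $H\succ0$ and $\Gamma\succeq0$. They define
\[
\chi(s)=\frac{s^\top H^{-1}s}N,\qquad Q(s)=\frac{s^\top\Gamma s}N,\qquad
h=\hat h\big(s_0\bar J\cdot s+\sqrt{Q(s)}\,z,\ \chi(s)\big).
\]
The EOS are
\begin{subequations}\label{eq:EOS}
\begin{align}
\lambda\bar J&=\alpha\,\E_z\Av{\psi(h)\,s_0s},\\
H&=\lambda I+\alpha\,\E_z\Big\langle\frac{\ell''(h)}{1+\chi(s)\ell''(h)}\,ss^\top\Big\rangle,\\
H\Gamma H&=\alpha\,\E_z\Av{\psi(h)^2\,ss^\top}.
\end{align}
\end{subequations}

They come from a variational principle. For $r\ge0$ put
\[
\Psi(m,q,r)=\inf\big\{\E\,\ell(m+qz+\xi):\ \E\xi^2\le r^2\big\},
\]
where $\xi$ is any random variable. By Jensen's inequality it suffices to consider functions of $z$. For $w\in\R^N$ and a function $a(u)\in\R^N$ with $a(u)\cdot u\ge0$, define
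\begin{equation}\label{eq:F}
\F(w,a)=\big\langle\Psi(w\cdot u,\ q_a(u),\ a(u)\cdot u)\big\rangle+\frac\lambda{2M}|w|^2+\frac\lambda2\Av{|a|^2},
\end{equation}
where $q_a(u)=(Mu^\top\Av{aa^\top}u)^{1/2}$. One can read $a(u)$ as the influence of the sample $u$ on the estimator. It improves the fit to that sample by $a(u)\cdot u$ and adds noise to all the others.

The only property of the teacher that matters is the size of
\begin{equation}\label{eq:iota}
\iota(P)=M\big\langle(u^\top(I+S)^{-1}u')^4\big\rangle
=\frac{\alpha}{N^3}\big\langle(s^\top(I+\alpha C)^{-1}s')^4\big\rangle .
\end{equation}
The matrix $(I+\alpha C)^{-1}$ suppresses the directions of large variance. So $\iota$ can be small even when the ordinary overlap has a broad distribution.

\begin{theorem}\label{thm:inverse}
For every teacher and $\lambda>0$, the EOS \eqref{eq:EOS} have a unique solution. Along any sequence of teachers with $\iota(P)\to0$, the following hold.
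\begin{enumerate}
\item[(a)] The estimator is a mean plus delocalized noise with Gaussian marginals:
\[
\sum_{j=1}^NW_2^2\big(\hat J_j,\ \mathcal N(\bar J_j,\Gamma_{jj}/N)\big)\to0,
\]
and $\max_j|\hat J_j-\bar J_j|\to0$ in probability.
\item[(b)] For any deterministic $J^*$ of bounded norm, the residual sum of squares satisfies
\[
|\hat J-J^*|^2-|\bar J-J^*|^2-\frac1N\Tr\Gamma\to0\quad\text{in probability}.
\]
\item[(c)] The minimal cost satisfies $M^{-1}\E\min F-\min\F\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:direct}
Let $P_0$ be an arbitrary teacher, and let $g_i$, $g_{ij}$ be independent standard Gaussian variables. Suppose that either
\begin{align*}
P&\propto P_0\exp\Big(\gamma_N\sum_{i=1}^Ng_is_i\Big),&&\gamma_N\sqrt N\to\infty,\quad\text{or}\\
P&\propto P_0\exp\Big(\gamma_N\sum_{1\le i<j\le N}g_{ij}s_is_j\Big),&&\gamma_NN\to\infty .
\end{align*}
Then $\E_g\,\iota(P)\to0$, uniformly in $P_0$.
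\end{theorem}

Theorem~\ref{thm:inverse} allows arbitrary sequences, so its errors are uniformly small when $\iota$ and $1/N$ are small. Its conclusions therefore hold, in probability over the disorder, for all teachers in Theorem~\ref{thm:direct}. The second case includes the SK model at every fixed temperature, with or without a field. The first includes, at every temperature, the $\pm J$ models on random regular and Erd\H os--R\'enyi graphs and the Edwards--Anderson model in any dimension, each in a random field whose strength may tend to zero.

\begin{corollary}\label{cor:zero}
Let the teacher have the form \eqref{eq:ising}, with degrees at most $d$ and $|J^*_{ij}|,|B_i|\le W$. There is $\alpha_0(d,W)$ such that the following holds for $\alpha\ge\alpha_0$. The unpenalized PL estimator exists with probability tending to one. If $\iota(P)\to0$, it satisfies (b) and the second statement of (a), with the EOS evaluated at $\lambda_N\to0$ sufficiently slowly.
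\end{corollary}

The corollary is proved in Appendix~\ref{app:zero}. The rest of this section proves the theorems.

\subsection{Properties of the direct problem}

The obstruction to a Gaussian cavity field is a state of weight about $1/M$. It is sampled only a few times, so each of its samples has a large effect on the others. A weak random field spreads the logarithm of such a weight over a wide interval, which makes the dangerous value unlikely. The proof implements this idea with a resolvent and never defines the states.

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Only the law of $s$ matters. Put $x=s/\sqrt N$ and $\zeta=x^{\otimes p}$, with $p=1$ in the first case and $p=2$ in the second. Fix $T>0$. For large $N$ the Gaussian term is a sum of two independent Gaussian terms, one of which equals $\sqrt T\,g\cdot\zeta$ up to an additive constant, with $g$ standard Gaussian. Condition on the other term and absorb it into $P_0$. It then suffices to prove
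\[
\E\,\iota\le9/\sqrt T+o(1)\qquad\text{for }P\propto P_0\,e^{\sqrt Tg\cdot\zeta},
\]
uniformly in $P_0$.

\emph{Step 1: directions that barely affect the normalization.}
Let $\Pi$ project onto the eigenvectors of $\Av{\zeta\zeta^\top}_0$ with eigenvalue above $N^{-1/2}$, where $\Av\cdot_0$ refers to $P_0$. It does not depend on $g$, and its rank is at most $\sqrt N$. For $\eta=(I-\Pi)\zeta$ we have $\Av{(\eta\cdot\eta')^2}_0\le N^{-1/2}$. Jensen's inequality gives $P/P_0\le\exp(\sqrt Tg\cdot(\zeta-\Av\zeta_0))$. Hence $\rho=\eta\cdot\Av\eta$ satisfies
\begin{equation}\label{eq:rho}
\E\Av{\rho^2}\le\E\Av{(\eta\cdot\eta')^2}\le e^{8T}N^{-1/2}.
\end{equation}

\emph{Step 2: integration by parts.}
Define
\[
X=\frac{(x,\ x\otimes x)}{\sqrt2},\qquad G=(I+M\Av{XX^\top})^{-1},\qquad f=G^{1/2}X .
\]
Then $|f|\le1$ and $M\Av{ff^\top}\preceq I$. Let $\partial_\eta$ be the derivative with respect to $g$ in the direction $\eta(s)$, so that $\partial_\eta\log P(s')=\sqrt T(\eta\cdot\eta'-\rho)$. With $Y=g\cdot\eta-\sqrt T|\eta|^2$, Gaussian integration by parts gives, for smooth $\Phi(g,s)$,
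\[
\E\Av{Y\Phi}=\E\Av{\partial_\eta\Phi}-\sqrt T\,\E\Av{\rho\Phi}.
\]
Taking $\Phi=Y$ and using \eqref{eq:rho} yields $\E\Av{Y^2}\le1+o(1)$.

Next take $\Phi=|f|^2=X^\top GX$. Differentiating the resolvent,
\[
\partial_\eta\Phi=-\sqrt T\,M\big\langle(f\cdot f')^2(\eta\cdot\eta'-\rho)\big\rangle_{s'} .
\]
Since $M\Av{(f\cdot f')^2}_{s'}\le1$, the term with $\rho$ is negligible by \eqref{eq:rho}. Also $|\E\Av{Y\Phi}|\le1+o(1)$. Therefore
\begin{equation}\label{eq:wegner}
\E\,M|\Av{f\otimes f\otimes\eta}|^2=\E\,M\Av{(f\cdot f')^2\,\eta\cdot\eta'}\le T^{-1/2}+o(1).
\end{equation}

\emph{Step 3: passage to $\iota$.}
Let $y=(I+S)^{-1/2}x$, so that $\iota=M|\Av{y^{\otimes4}}|^2$. Both $b=y$ and $b=y\otimes y$ have the form $LX$ with $\|L\|^2\le2$. Both satisfy $M\Av{bb^\top}\preceq I$, the second because $(y^\top Ay)^2\le|Ay|^2$ for every matrix $A$. Hence $LG^{-1}L^\top\preceq3I$, and $b$ is the image of $f$ under a linear map of norm at most $\sqrt3$. So $y^{\otimes(4-p)}$ is the image of $f\otimes f$ under a linear map of norm at most $3$.

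Let $A=((I+S)^{-1/2})^{\otimes p}$, and let $\Pi'$ project onto the range of $A\Pi$. Then $\|A\|\le1$ and $(I-\Pi')y^{\otimes p}=(I-\Pi')A\eta$. Consequently
\[
\iota\le9M|\Av{f\otimes f\otimes\eta}|^2+M\big|\Av{y^{\otimes(4-p)}\otimes\Pi'y^{\otimes p}}\big|^2 .
\]
By \eqref{eq:bessel}, the last term is at most $\Av{|\Pi'y^{\otimes p}|^2}\le\sqrt N/M$. Now apply \eqref{eq:wegner}.
\end{proof}

\subsection{Solution of the equations and its stability}

We need a slightly larger family of equations. For $\eps\ge0$ put
\[
\Lambda=\lambda I+\eps S,\qquad \F_\eps(w,a)=\F(w,a)+\frac\eps2\Av{a^\top Sa}.
\]
Given functions $\tau(u)\in[0,1]$ and $\sigma(u)\in[0,2]$, define
\begin{equation}\label{eq:param}
\begin{gathered}
H=\Lambda+M\Av{\tau uu^\top},\qquad a=\sigma H^{-1}u,\qquad\Gamma=M\Av{aa^\top},\\
\chi=u^\top H^{-1}u,\qquad Q=u^\top\Gamma u=q_a^2 .
\end{gathered}
\end{equation}
Then $\chi\le1/\lambda$ and $|a|\le2/\lambda$. If $\eps>0$, also $\|\Gamma\|\le4/(\eps\lambda)$. We call $(w,\tau,\sigma)$ an \emph{$\eps$-solution} if $h=\hat h(w\cdot u+\sqrt Qz,\chi)$ satisfies
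\begin{equation}\label{eq:epsEOS}
\lambda w=M\,\E_z\Av{\psi(h)u},\qquad\tau=\E_z\frac{\ell''(h)}{1+\chi\ell''(h)},\qquad\sigma^2=\E_z\psi(h)^2 .
\end{equation}
For $\eps=0$ this is \eqref{eq:EOS} with $w=\sqrt N\bar J$.

An $\eps$-solution exists. Indeed, given $(\tau,\sigma)$, the first equation is the stationarity condition of a strongly convex function and determines $w$ continuously. The other two equations then define a continuous map of the finite-dimensional cube of pairs $(\tau,\sigma)$ into itself, and Brouwer's theorem applies.

The next lemma shows that approximate solutions are close to the minimizer of $\F_\eps$.

\begin{lemma}\label{lem:stab}
Let $v\in\R^N$ and $\tau,\sigma$ be given. Let $h$ be an integrable random variable on the same space as independent $u$ and $z$. Write $\psi=\psi(h)$, assume $\lambda v=M\E[\psi u]$, and put
\begin{gather*}
e_1=h-v\cdot u-\sqrt Qz-\chi\psi,\qquad e_2=\E[\psi z|u]+\tau\sqrt Q,\qquad e_3=\E[\psi^2|u]^{1/2}-\sigma,\\
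\mathcal V=\E\ell(h)+\frac\lambda{2M}|v|^2+\frac12\Av{a^\top\Lambda a}.
\end{gather*}
Then $\F_\eps(v,a)\le\mathcal V+2\E|e_1|+2\Av{|e_3|}/\lambda$. For every $(w,b)$ with $b(u)\cdot u\ge0$,
\begin{equation}\label{eq:stab}
\F_\eps(w,b)\ge\mathcal V+\frac\lambda{2M}|w-v|^2+\frac12\Av{(b-a)^\top\Lambda(b-a)}-\mathrm{err},
\end{equation}
where $\mathrm{err}=2\E|e_1|+\Av{|e_2|\,|q_b-q_a|}+\Av{|e_3|(|b|+4/\lambda)}$.
\end{lemma}

\begin{proof}
For the first claim, take $\xi=\chi\psi$ in the definition of $\Psi$. Then use $a\cdot u=\chi\sigma$ and the fact that $\Psi$ is $2$-Lipschitz in $r$.

For the second, let $\xi(u,z)$ satisfy $\E_z\xi^2\le(b\cdot u)^2$. Convexity of $\ell$ gives
\[
\ell(w\cdot u+q_bz+\xi)\ge\ell(h)-\psi\big[(w-v)\cdot u+(q_b-q_a)z+\xi-\chi\psi-e_1\big].
\]
Take expectations and bound $\E[\psi\xi|u]$ by Cauchy--Schwarz. The right side is at least
\[
\E\ell(h)-\frac\lambda Mv\cdot(w-v)+\Av{\tau q_a(q_b-q_a)}-\Av{\sigma u\cdot(b-a)}-\mathrm{err}.
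\]
Since $q_aq_b\ge Mu^\top\Av{ab^\top}u$, the third term is at least $\Av{a^\top(H-\Lambda)(b-a)}$. Add the quadratic terms of $\F_\eps(w,b)$, expanded around $(v,a)$. All linear terms cancel because $Ha=\sigma u$.
\end{proof}

For an $\eps$-solution we have $e_1=e_3=0$, and $e_2=0$ by Gaussian integration by parts. Hence every $\eps$-solution gives the same pair $(w_\eps,a_\eps)$, the unique minimizer of $\F_\eps$. Moreover
\begin{equation}\label{eq:log2}
\E\ell(h)\le\mathcal V=\min\F_\eps\le\F_\eps(0,0)=\log2 .
\end{equation}
This pair determines $\Gamma$ and $Q$. It also determines $\chi$, because
\[
a\cdot u=\big(\E_z(\hat h(g,\chi)-g)^2\big)^{1/2},\qquad g=w\cdot u+\sqrt Qz,
\]
is strictly increasing in $\chi$. Thus it determines $\tau$ and $H$. This proves the first assertion of Theorem~\ref{thm:inverse}.

\subsection{Influence of a single sample}

We may take the number of samples to be Poisson with mean $M$. To see this, let $F_n$ and $\hat w_n$ refer to the first $n$ samples. Strong convexity gives $|\hat w_{n+1}-\hat w_n|\le2/\lambda$, so by exchangeability $\E\ell(\hat w_n\cdot u_{n+1})\le\log2+4/\lambda$. Since $\ell\ge0$, for $n'\ge n$ we get
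\[
0\le\E[\min F_{n'}-\min F_n]+\frac\lambda2\E|\hat w_{n'}-\hat w_n|^2\le\E[F_{n'}(\hat w_n)-F_n(\hat w_n)]\le K(n'-n).
\]
A change of order $\sqrt M$ in the sample size therefore does not affect Theorem~\ref{thm:inverse}.

Let $\mathcal D$ be the Poisson dataset, and let $D\Phi=\Phi(\mathcal D+u)-\Phi(\mathcal D)$ be the effect of adding a fresh sample $u$. We use the Mecke formula and the Poincar\'e inequality~\cite[Theorems 4.1 and 18.7]{LP}:
\begin{equation}\label{eq:poisson}
\E\sum_\mu\Phi(u_\mu,\mathcal D)=M\,\E\,\Phi(u,\mathcal D+u),\qquad\Var\Phi\le M\,\E|D\Phi|^2 .
\end{equation}

The following deterministic estimate says that the exact, nonlinear influences of different samples cannot all point in a few directions.

\begin{lemma}\label{lem:infl}
Consider $\sum_\nu\ell(w\cdot u_\nu)$ plus a quadratic function with Hessian at least $\lambda I$. Let $R$ be the inverse Hessian of the sum at its minimizer. For $|u|=1$ and $|k|\le2$, let $\delta(u,k)$ be the displacement of the minimizer when $-k\,w\cdot u$ is added. For any finite measure $\pi$ on pairs $(u,k)$,
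\[
\int uu^\top d\pi\preceq R^{-1}\quad\Longrightarrow\quad\int\delta\delta^\top d\pi\preceq KR,
\]
where $K$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
For $t\in[0,1]$ put $\delta_t=\delta(u,tk)$. Let $d_\nu(t)$ and $R_t$ be the values of $\ell''(w\cdot u_\nu)$ and of the inverse Hessian at the displaced point, and write $d_\nu=d_\nu(0)$. Then $\dot\delta_t=kR_tu$ and $|\delta_t|\le2/\lambda$. By \eqref{eq:loss}, $d_\nu(t)$ is comparable to $d_\nu$, and $|d_\nu(t)-d_\nu|\le Kd_\nu|\delta_t\cdot u_\nu|$.

Let $e^\top Re\le1$. The resolvent identity gives
\[
e\cdot R_tu=e\cdot Ru-\sum_\nu(d_\nu(t)-d_\nu)(e\cdot Ru_\nu)(u_\nu\cdot R_tu).
\]
Since $\sum_\nu d_\nu(u_\nu\cdot R_tu)^2\le K$, it follows that
\[
(e\cdot\dot\delta_t)^2\le K(e\cdot Ru)^2+K\sum_\nu d_\nu(e\cdot Ru_\nu)^2(\delta_t\cdot u_\nu)^2 .
\]
Put $\Theta(t)=\sup_{e^\top Re\le1}\int(e\cdot\delta_t)^2d\pi$. We have
\[
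\int(e\cdot Ru)^2d\pi\le1,\qquad\sum_\nu d_\nu(e\cdot Ru_\nu)^2\le1,\qquad\int(\delta_t\cdot u_\nu)^2d\pi\le\Theta(t)/\lambda .
\]
Hence $\Theta(t)\le K+K\int_0^t\Theta$, and Gronwall's inequality gives $\Theta(1)\le K$.
\end{proof}

Adding a sample is a displacement of this type, with $k$ equal to $\psi$ at its new field. Removing a sample is one too, with $k$ equal to $-\psi$ at its new field.

\subsection{Collective modes}

The large eigenvalues of $S$ prevent a direct cavity computation. We therefore introduce an auxiliary estimator in which those modes are held near their mean:
\[
\tilde w=\argmin_w\Big\{F(w)+\frac\eps2(w-v)^\top S(w-v)\Big\},\qquad0<\eps\le\tfrac12 .
\]
The expected minimum is a convex, differentiable and coercive function of $v$ on the range of $S$. We choose $v$ to minimize it. Since $\tilde w$ lies in that range, stationarity gives $v=\E\tilde w$. Comparison with $v=0$ gives $|v|^2\le KM$.

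Apply Lemma~\ref{lem:infl} with $\pi$ equal to $\eps M$ times the law of a fresh sample. With $\delta=D\tilde w$ and \eqref{eq:poisson}, we obtain
\begin{equation}\label{eq:cov}
M\Av{\delta\delta^\top}\preceq\frac K\eps R,\qquad\Cov\tilde w\preceq\frac K\eps\Lambda^{-1}.
\end{equation}

\begin{lemma}\label{lem:modes}
Let $\omega=K/\sqrt{\log(1/\eps)}$, with $K$ depending only on $\lambda$. For every teacher,
\[
\E[F(\tilde w)-F(\hat w)]\le\omega M,\qquad\F(w_\eps,a_\eps)-\F(w_0,a_0)\le\omega .
\]
Consequently $\E|\tilde w-\hat w|^2$ and $|w_\eps-w_0|^2+M\Av{|a_\eps-a_0|^2}$ are at most $2\omega M/\lambda$.
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the eigenvectors of $S$ with eigenvalue above $\eps^{-1/2}$. Its rank is at most $\sqrt\eps M$. Put $r=\frac18\log(1/\eps)$. For every real $h$,
\begin{equation}\label{eq:split}
1_{|h|\le r}\le e^{2r}\ell''(h),\qquad\psi(h)^21_{|h|>r}\le4e^{-4r}+2\ell(h)/r .
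\end{equation}

\emph{The estimator.} The vector $\varrho=-\nabla F(\tilde w)=\eps S(\tilde w-v)$ has mean zero, and $\varrho\cdot(\tilde w-v)\ge0$. By convexity,
\[
\E[F(\tilde w)-F(\hat w)]\le\E\,\varrho\cdot(\hat w-\tilde w)\le\E\,\varrho\cdot(\hat w-\E\hat w).
\]
Both estimators have variance at most $KM$ by \eqref{eq:poisson}. So the range of $I-\Pi$ contributes at most $K\sqrt\eps M$. By \eqref{eq:cov}, $\E|\varrho|^2\le K\eps\Tr(S\Lambda^{-1}S)\le KM$. It remains to show that $\Var(\Pi\hat w)\le KM/r$.

Let $\delta_\mu$ be the change in $\hat w$ when sample $\mu$ is removed, and let $h_\mu=\hat w\cdot u_\mu$. By \eqref{eq:poisson}, $\Var(\Pi\hat w)\le\E\sum_\mu|\Pi\delta_\mu|^2$. Lemma~\ref{lem:infl}, with mass $\ell''(h_\mu)$ on sample $\mu$, gives
\[
\sum_\mu\ell''(h_\mu)|\Pi\delta_\mu|^2\le K\sqrt\eps M .
\]
We also have $|\delta_\mu|\le\psi(h_\mu)/\lambda$ and $\E\sum_\mu\ell(h_\mu)\le M\log2$. Splitting the samples as in \eqref{eq:split},
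\[
\Var(\Pi\hat w)\le KM(e^{2r}\sqrt\eps+e^{-4r}+1/r)\le KM/r .
\]

\emph{The variational problem.} Apply \eqref{eq:stab} to the $\eps$-solution with $(w,b)=(w_0,a_0)$, and expand the terms containing $\eps$. This gives
\[
\F(w_\eps,a_\eps)-\F(w_0,a_0)\le\Av{\eps Sa_\eps\cdot a_0}.
\]
The range of $I-\Pi$ contributes at most $K\sqrt\eps$. For the $\eps$-solution we have $\eps S^{1/2}H^{-1}S^{1/2}\preceq I$, so
\[
\Av{|\eps Sa_\eps|^2}\le\frac{4\eps^2}M\Tr(SH^{-1}SH^{-1}S)\le4 .
\]
For the $0$-solution, \eqref{eq:split} gives $\sigma^2\le Ke^{2r}\tau+4e^{-4r}+2\E_z\ell(h)/r$. Moreover $\Av{\tau|\Pi H^{-1}u|^2}\le\Tr(\Pi H^{-1})/M\le K\sqrt\eps$. With \eqref{eq:log2}, these imply $\Av{|\Pi a_0|^2}\le K/r$, as required.

The last statement follows from the strong convexity of $F$, and from \eqref{eq:stab} with $\eps=0$.
\end{proof}

\subsection{Derivation of the learning curve}

The cavity computation for $\tilde w$ is carried out in Appendix~\ref{app:cavity}. Its outcome is the following.

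\begin{proposition}\label{prop:cavity}
Fix $\eps>0$ and assume $\iota(P)\to0$. There are functions $\tau,\sigma$ such that, with the notation \eqref{eq:param}:
\begin{enumerate}
\item[(i)] $|\Cov\tilde w-\Gamma|^2=o(M)$ and $\sum_jW_2^2(\tilde w_j,\mathcal N(v_j,\Gamma_{jj}))=o(M)$;
\item[(ii)] the field $h=(\tilde w+D\tilde w)\cdot u$ of an added sample can be coupled with a standard Gaussian $z$, independent of $u$, so that the errors $e_1,e_2,e_3$ of Lemma~\ref{lem:stab} tend to zero in $L^2$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Fix $\eps$. Averaging the stationarity equation of $\tilde w$ with the Mecke formula gives $\lambda v=M\E[\psi(h)u]$ exactly. So Lemma~\ref{lem:stab} applies. Take $(w,b)=(w_\eps,a_\eps)$, for which $|b|$ and $q_b$ are bounded. Since $\F_\eps(w_\eps,a_\eps)\le\F_\eps(v,a)$, the two inequalities of the lemma give
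\begin{equation}\label{eq:close}
\mathcal V=\min\F_\eps+o(1),\qquad\frac{|v-w_\eps|^2}M+\Av{(a-a_\eps)^\top\Lambda(a-a_\eps)}\to0 .
\end{equation}

We first prove the statements for $\tilde w$, with parameters $(v,\Gamma)$. The first part of (a) is Proposition~\ref{prop:cavity}(i). It lets us write $\tilde w_j=v_j+\sqrt{\Gamma_{jj}}z_j+e_j$, with each $z_j$ standard Gaussian and $\sum_j\E e_j^2=o(N)$. As $\Gamma$ is bounded, $\max_j|\tilde w_j-v_j|=o(\sqrt N)$ in probability.

For (b), $\Cov\tilde w$ is bounded by \eqref{eq:cov}. So the cross term $(v-\sqrt NJ^*)\cdot(\tilde w-v)$ has variance $O(M)$. By \eqref{eq:poisson} and \eqref{eq:cov}, $|\tilde w-v|^2$ also has variance $O(M)$. Its mean is $\Tr\Gamma+o(M)$.

For (c), the Mecke formula and \eqref{eq:close} give
\[
\frac{\E F(\tilde w)}M=\mathcal V-\frac\eps2\Av{a^\top Sa}+o(1)=\F(w_\eps,a_\eps)+o(1).
\]

Finally, Lemma~\ref{lem:modes} and \eqref{eq:close} let us replace $(\tilde w,v,a)$ by $(\hat w,w_0,a_0)$. For the variances, with $\Gamma^0=M\Av{a_0a_0^\top}$, use
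\[
\sum_j\Big(\sqrt{\Gamma_{jj}}-\sqrt{\Gamma^0_{jj}}\Big)^2\le M\Av{|a-a_0|^2}.
\]
The resulting errors vanish as $N\to\infty$ and then $\eps\to0$.
\end{proof}

\section{Examples and applicable range}\label{sec:examples}

\subsection{A single paramagnetic state}

If $\Av{(e\cdot s)^4}\le K$ for all unit vectors $e$, then $\iota\le K/N$ and no random field is needed. Suppose also that
\[
\sup_{\|A\|\le1}\Av{|s^\top As-\Tr AC|}=o(N).
\]
The matrices $C$, $H^{-1}$ and $\Gamma$ are bounded, so $\chi(s)$ and $Q(s)$ are asymptotically constant. By duality, $\Av{fss^\top}-\Av fC$ has trace norm $o(N)$ for bounded $f$. Up to $o(1)$, the matrix equations therefore give
\begin{equation}\label{eq:one}
\chi=\frac1N\Tr\frac C{\lambda+\alpha\Av\tau C},\qquad Q=\frac{\alpha\Av{\sigma^2}}N\Tr\frac{C^2}{(\lambda+\alpha\Av\tau C)^2}.
\end{equation}
Setting $\lambda=0$ in these expressions returns the equations \eqref{eq:scalar} of~\cite{AKOX}.

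\subsection{Coexisting states}

Let $s_0$ be an independent fair sign. Let $s$ be uniform on the cube with probability $p\in(0,1)$, and equal to $\pm\mathbf 1$ otherwise. A direct computation gives $\iota=O(1/N)$. By symmetry and uniqueness, $\bar J=0$, and $H$ and $\Gamma$ are combinations of $I$ and $\mathbf 1\mathbf 1^\top$.

In the ordered state, \eqref{eq:log2} bounds $Q$, so $\tau$ is bounded below. Then $H$ has an eigenvalue of order $N$ along $\mathbf 1$, and $\chi(\mathbf 1),Q(\mathbf 1)\to0$. In the disordered state, $\chi$ and $Q$ solve \eqref{eq:one} with $C$ replaced by $I$ and $\alpha$ by $p\alpha$, the averages being taken in that state. The order parameters thus differ between the states, and only a fraction $p$ of the data is informative. The scalar theory sees neither effect.

\subsection{States of weight $1/N$}

Some condition like $\iota\to0$ is necessary. Let $s_0$ be an independent fair sign, and let $s$ be a uniformly chosen row of an $N\times N$ Hadamard matrix. Then $C=I$ and $\iota=\alpha/(1+\alpha)^4$.

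A positive fraction of the rows is sampled with both values of $s_0$, and each such row costs at least $2\log2$. So $M^{-1}\E\min F$ is bounded below, uniformly in $\lambda$.

In \eqref{eq:F}, however, take $w=0$, $a=ru$ and $\xi=\sqrt2\,r\max(-z,0)$. Then $q_a=\sqrt\alpha\,r$. If $\alpha<2$, the field $q_az+\xi$ is almost surely positive and proportional to $r$. Hence $\min\F\to0$ as $\lambda\to0$, uniformly in $N$. So Theorem~\ref{thm:inverse}(c) fails for this teacher when $\alpha<2$ and $\lambda$ is small. By Theorem~\ref{thm:direct}, any Gaussian field of strength $\gg N^{-1/2}$ restores it.

\section{Summary and discussion}\label{sec:summary}

We have proved exact equations for the bias, the noise and the learning curve of ridge-penalized PL estimation, for an arbitrary teacher with a weak Gaussian component in its Hamiltonian. The splitting of the estimator into a mean and a delocalized noise, proposed in~\cite{AKOX} for tree-like paramagnets, holds in every phase of such a teacher. What changes is that the noise level and the leverage depend on the configuration. Any replica symmetry breaking in the teacher enters only through the three Gibbs averages in \eqref{eq:EOS}.

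As in the paramagnetic theory, those averages belong to the direct problem. We have not evaluated them for a spin glass, and expressing them through the Parisi solution of the SK model is a natural next step. On tree-like graphs it would also be useful to know whether, as $\lambda\to0$, the mean $\bar J$ stays on the true edges when there are several states.

Two restrictions remain. For sparse spin glasses in exactly zero field we have not proved that $\iota\to0$. For the unpenalized estimator we need bounded degrees and parameters and a large $\alpha$, and we have not located the threshold for its existence.

\appendix

\section{Cavity computations}\label{app:cavity}

We prove Proposition~\ref{prop:cavity}. Constants may now depend on $\eps$. Put
\[
x=\Lambda^{1/2}(\tilde w-v),\qquad y=\Lambda^{-1/2}u,\qquad b=\lambda\Lambda^{-1/2}v .
\]
Then $\E x=0$, $|y|\le K$, $M\Av{yy^\top}\preceq KI$ and $M\Av{(y\cdot y')^4}\le K\iota$. The stationarity equation reads
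\begin{equation}\label{eq:stat}
x+b=\sum_\nu\psi(h_\nu)y_\nu,\qquad h_\nu=v\cdot u_\nu+x\cdot y_\nu .
\end{equation}
Let $d_\nu=\ell''(h_\nu)$, and let $R=(I+\sum_\nu d_\nu y_\nu y_\nu^\top)^{-1}$ be the inverse Hessian in these coordinates. For any vector $e$ and numbers $c_\nu$,
\begin{equation}\label{eq:R}
\sum_\nu d_\nu(y_\nu\cdot Re)^2\le|e|^2,\qquad\Big|R^{1/2}\sum_\nu d_\nu c_\nu y_\nu\Big|^2\le\sum_\nu d_\nu c_\nu^2 .
\end{equation}
For an added sample $u$ with final field $h$, write $\psi=\psi(h)$, $d=\ell''(h)$, $\delta=Dx$ and $p_\nu=\delta\cdot y_\nu$. By strong convexity and \eqref{eq:cov},
\begin{equation}\label{eq:delta}
|\delta|\le K,\qquad M\Av{\delta\delta^\top}\preceq KR\preceq KI,\qquad\E xx^\top\preceq KI .
\end{equation}

A \emph{probe} is a random vector $t$, independent of the data and of $u$, with $|t|\le K$ and $M\E tt^\top\preceq KI$. An independent copy of $y$ is a probe. So is a uniformly chosen column of $\Lambda^{-1/2}$, and so is the image of a probe under a bounded deterministic matrix. Every probe has $M|\E t^{\otimes4}|^2=M\E(t\cdot t')^4\le K$. Hence
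\begin{equation}\label{eq:four}
M\E(t\cdot Ry)^4\le M\,|\E t^{\otimes4}|\,|\Av{y^{\otimes4}}|\le K\sqrt\iota .
\end{equation}

We write $X\simeq Y$ if $\E|X-Y|^2\to0$, and $X\approx Y$ if $\E|X-Y|^2=o(M)$. By \eqref{eq:bessel}, $e\simeq0$ implies $M\Av{e\otimes y}\approx0$. If a function $X$ of the data satisfies $X\approx0$, then its contraction with a probe is $\simeq0$.

\paragraph{Step 1: linear response.}
Call $y$ good if $M\Av{(y\cdot y')^4}_{y'}\le\sqrt\iota$. This fails with probability at most $K\sqrt\iota$. The operator $M\Av{1_{\rm good}\,y^{\otimes4}(y^{\otimes4})^\top}$ has the same norm as the kernel $M(y\cdot y')^4$ on the good set. By Schur's test this norm is at most $\sqrt\iota$. So $M\Av{1_{\rm good}(e\cdot y)^8}\le\sqrt\iota$ for $|e|\le1$, and H\"older's inequality gives
\[
M\Av{1_{\rm good}(e\cdot y)^4}\le K\iota^{1/6}.
\]
Apply this to the vectors $Ry_\nu$ with the data fixed, and use \eqref{eq:R} when $y$ is not good. We get $\E\sum_\nu d_\nu(y_\nu\cdot Ry)^4\to0$.

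The displacement solves $\mathcal G(\delta)=\psi y$, where
\[
\mathcal G(\delta)=\delta+\sum_\nu\big(\ell'(h_\nu+\delta\cdot y_\nu)-\ell'(h_\nu)\big)y_\nu .
\]
By \eqref{eq:loss}, the Jacobian of $\mathcal G$ is at least $cR^{-1}$ on bounded sets. For $\delta_0=\psi Ry$, Taylor's formula gives $\mathcal G(\delta_0)-\psi y=\sum_\nu d_\nu c_\nu y_\nu$ with $|c_\nu|\le K(y_\nu\cdot Ry)^2$. So \eqref{eq:R} yields
\[
|R^{-1/2}(\delta-\delta_0)|^2\le K\sum_\nu d_\nu(y_\nu\cdot Ry)^4 .
\]
With \eqref{eq:four}, we conclude that for every probe
\begin{equation}\label{eq:lin}
\delta\simeq\psi Ry,\qquad\E\sum_\nu d_\nu p_\nu^4\to0,\qquad M\E(t\cdot\delta)^4\to0 .
\end{equation}

\paragraph{Step 2: self-averaging of the response.}
Let $\tilde R$ be $R$ with $d_\nu$ replaced by $\tilde d_\nu=\ell''(h_\nu+p_\nu)$. Then $\tilde R\preceq KR$, and the inverse Hessian after adding $u$ is
\[
R^+=\tilde R-\frac{d\,\tilde Ryy^\top\tilde R}{1+d\,y^\top\tilde Ry}.
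\]
For a vector $e$ put $Z(e)=\sum_\nu d_\nu p_\nu^2(y_\nu\cdot Re)^2$. The resolvent identity and \eqref{eq:R} give $|(\tilde R-R)e|^2\le KZ(e)$. By Step 1, $\E Z(y)\to0$, so $\tilde Ry\simeq Ry$.

For a probe $t$ put $k_\nu=y_\nu\cdot Rt$. Then $Z(t)^2\le K\sum_\nu d_\nu p_\nu^4k_\nu^2$ and $\E_tk_\nu^2\le K/M$. So $M\E Z(t)^2\to0$, and \eqref{eq:four} gives $M\E(y\cdot\tilde Rt)^4\to0$. Since $|y\cdot R^+t|\le|y\cdot\tilde Rt|$, the Mecke formula gives $\E\sum_\nu d_\nu k_\nu^4\to0$.

Let $A$ be deterministic and bounded, and put $\bar t=A^\top t$ and $\bar k_\nu=y_\nu\cdot R\bar t$. Expand $\tilde R$ to second order, and use $\tilde d_\nu-d_\nu=\ell'''(h_\nu)p_\nu+O(d_\nu p_\nu^2)$. This gives
\[
D(\bar t^\top Rt)=-\delta\cdot\sum_\nu\ell'''(h_\nu)k_\nu\bar k_\nu y_\nu+O\Big(\sqrt{Z(t)Z(\bar t)}+|y\cdot\tilde Rt|\,|y\cdot\tilde R\bar t|\Big).
\]
By \eqref{eq:delta} and \eqref{eq:R}, the first term has mean square at most $KM^{-1}\E\sum_\nu d_\nu k_\nu^2\bar k_\nu^2$. So every term has mean square $o(1/M)$. The Poincar\'e inequality, applied for each value of $t$, yields
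\begin{equation}\label{eq:self}
t^\top ARt\simeq t^\top A(\E R)t .
\end{equation}

Put $\bar\chi=y^\top(\E R)y$, and define the deterministic functions
\[
\psi_u(g)=\psi\big(\hat h(v\cdot u+g,\bar\chi)\big),\qquad\tau_u(g)=-\psi_u'(g)=\frac{\ell''(\hat h)}{1+\bar\chi\ell''(\hat h)} .
\]
They and their first two derivatives are uniformly bounded. By \eqref{eq:lin} and \eqref{eq:self}, $h\simeq v\cdot u+x\cdot y+\bar\chi\psi$. Therefore
\begin{equation}\label{eq:prox}
\psi\simeq\psi_u(x\cdot y),\qquad d\,R^+y\simeq\tau_u(x\cdot y)\,Ry .
\end{equation}

\paragraph{Step 3: self-averaging of weighted correlations.}
For $f_u=\tau_u$ or $f_u=\psi_u^2$, let $\T_f=M\Av{f_u(x\cdot y)yy^\top}$. We claim that $\T_f\approx\E\T_f$. Let $\delta$ be the displacement caused by a further independent sample. Then
\[
D\T_f=M\big\langle f_u'(x\cdot y)(\delta\cdot y)yy^\top\big\rangle+M\big\langle O((\delta\cdot y)^2)\,yy^\top\big\rangle .
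\]
The second term is $\simeq0$ by \eqref{eq:bessel} and \eqref{eq:lin}. Fix the data and put $A=M\E_\delta\delta\delta^\top$, which is bounded by \eqref{eq:delta}. The mean square of the first term is at most
\[
KM\big\langle|y^\top Ay'|(y\cdot y')^2\big\rangle\le K\big(M\Av{(y^\top Ay')^2}\big)^{1/2}\big(M\Av{(y\cdot y')^4}\big)^{1/2}\le K\sqrt\iota .
\]
The Poincar\'e inequality proves the claim.

We now define
\[
\tau(u)=\E_x\tau_u(x\cdot y),\qquad\sigma(u)^2=\E_x\psi_u(x\cdot y)^2,
\]
and
\[
H_\circ=I+M\Av{\tau yy^\top},\qquad\Sigma=M\Av{\sigma^2yy^\top},\qquad\Gamma_\circ=H_\circ^{-1}\Sigma H_\circ^{-1}.
\]
In the notation \eqref{eq:param}, $\chi=y^\top H_\circ^{-1}y$, $Q=y^\top\Gamma_\circ y$ and $\Gamma=\Lambda^{-1/2}\Gamma_\circ\Lambda^{-1/2}$.

Apply the Mecke formula to $I=R+\sum_\nu d_\nu Ry_\nu y_\nu^\top$, and use \eqref{eq:prox} and the claim:
\[
I=\E R+M\E[d\,R^+yy^\top]\approx\E[R(I+\T_\tau)]\approx(\E R)H_\circ .
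\]
Thus $\E R\approx H_\circ^{-1}$. With \eqref{eq:self}, we obtain
\begin{equation}\label{eq:H}
t^\top ARt\simeq t^\top AH_\circ^{-1}t,\qquad\bar\chi\simeq\chi .
\end{equation}

\paragraph{Step 4: the mean force is linear.}
Let $m(x)=M\Av{\psi_u(x\cdot y)y}$. As in Step 3,
\[
D\big(m(x)+(H_\circ-I)x\big)=(\E\T_\tau-\T_\tau)\delta+M\Av{O((\delta\cdot y)^2)\,y}\simeq0 .
\]
So $m(x)+(H_\circ-I)x$ has variance $o(M)$. By \eqref{eq:prox}, $M\Av{\psi y}\approx m(x)$. By \eqref{eq:stat} and $\E x=0$, we have $M\E[\psi y]=b$. These facts give the first relation below. The second follows from \eqref{eq:lin}, \eqref{eq:prox} and Step 3:
\begin{equation}\label{eq:force}
x+b-M\Av{\psi y}\approx H_\circ x,\qquad M\Av{\psi y\delta^\top}\approx\Sigma R .
\end{equation}

\paragraph{Step 5: Gaussian law.}
For a function $\Phi$ of $x$, equation \eqref{eq:stat} and the Mecke formula give the exact identity
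\begin{equation}\label{eq:stein}
\E\big[(x+b-M\Av{\psi y})\,\Phi(x)\big]=M\,\E\big[\psi y\,(\Phi(x+\delta)-\Phi(x))\big].
\end{equation}
First take $\Phi(x)=x^\top$. Since $\E xx^\top$ is bounded, $e\approx0$ implies $\E[ex^\top]\approx0$. So \eqref{eq:force} gives $H_\circ\E xx^\top\approx\Sigma H_\circ^{-1}$, that is, $\Cov x\approx\Gamma_\circ$.

Next fix a value of a probe $t$. Take $\Phi(x)=e^{i\theta x\cdot t}$, and contract \eqref{eq:stein} with $\bar t=H_\circ^{-1}t$. The second-order Taylor remainder on the right is at most $\theta^2M\E|y\cdot\bar t|(\delta\cdot t)^2$. Its average over $t$ tends to zero by \eqref{eq:lin} and Cauchy--Schwarz. By \eqref{eq:force} and \eqref{eq:H}, the characteristic function $\varphi_t(\theta)=\E_xe^{i\theta x\cdot t}$ satisfies
\[
\big|\varphi_t'(\theta)+\theta\,(t^\top\Gamma_\circ t)\,\varphi_t(\theta)\big|\le(1+\theta^2)\,e(t),\qquad\E e(t)\to0 .
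\]
Integrating this differential inequality shows that, in probability over $t$, the law of $x\cdot t$ approaches $\mathcal N(0,t^\top\Gamma_\circ t)$. The second moments are uniformly bounded, and they match asymptotically because $\Cov x\approx\Gamma_\circ$. Hence
\begin{equation}\label{eq:W2}
\E_t\,W_2^2\big(x\cdot t,\ \mathcal N(0,t^\top\Gamma_\circ t)\big)\to0 .
\end{equation}

Taking $t$ to be a random column of $\Lambda^{-1/2}$ proves (i). Taking $t=y$, we can couple $x$, conditionally on $u$, with a standard Gaussian $z$ such that $x\cdot y\simeq\sqrt Qz$. Then $h\simeq v\cdot u+\sqrt Qz+\chi\psi$, which says that $e_1\simeq0$. It follows that $h\simeq\hat h(v\cdot u+\sqrt Qz,\chi)$, and that $\tau$ and $\sigma$ satisfy the last two equations of \eqref{eq:epsEOS} up to errors $\simeq0$. So $e_3\simeq0$. Since $Q$ is bounded, Gaussian integration by parts gives $e_2\simeq0$. This proves (ii). \qed

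\section{Removal of the penalty}\label{app:zero}

We prove Corollary~\ref{cor:zero}. Constants depend only on $d$ and $W$.

Fix $\theta\in\R^N$. A proper coloring of the graph with $d+1$ colors has a class $I$ with $|\theta_I|^2\ge|\theta|^2/(d+1)$. Given the other spins, those in $I$ are independent, with variances at least $c$. Under this conditioning $X=\theta\cdot s$ satisfies $\E X^2\ge c|\theta|^2$ and $\E X^4\le K(\E X^2)^2$. Moreover, given $s$, each value of $s_0$ has probability at least $c$. The Paley--Zygmund inequality then gives a constant $c_0>0$ such that, for all $\theta$ and $r>0$,
\begin{equation}\label{eq:small}
P(s_0\theta\cdot s\le-c_0|\theta|)\ge c_0,\qquad P(s_0\theta\cdot s>r)\le KP(s_0\theta\cdot s<-r).
\end{equation}

Half-spaces in $\R^N$ have VC dimension $N+1$. So, with probability tending to one, the empirical frequency of every half-space among the vectors $s_0^\mu s^\mu$ is within $K/\sqrt\alpha$ of its probability. This follows from~\cite[Theorem 8.3.23]{Ver} and the bounded-differences inequality. We work on this event, with $\alpha$ large.

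Every $\theta$ has at least $c_0M/2$ samples with $s_0\theta\cdot s\le-c_0|\theta|$. The unpenalized cost $L(J)=\sum_\mu\ell(s_0^\mu J\cdot s^\mu)$ is therefore strictly convex and at least $cM|J|$. It has a unique minimizer $\hat J^0$, and $|\hat J|\le|\hat J^0|\le K$ for every $\lambda$.

Since $L(\hat J^0)\le M\log2$, at most $KM/r$ samples have field below $-r$ at $\hat J^0$. By \eqref{eq:small}, at most $KM(1/r+1/\sqrt\alpha)$ have field above $r$. Fix $r$ and $\alpha_0$ so that these two numbers add up to at most $c_0M/4$.

Let $\theta=\hat J-\hat J^0$. At least $c_0M/4$ samples have field in $[-r,r]$ at $\hat J^0$ and also satisfy $s_0\theta\cdot s\le-c_0|\theta|$. For each of them, the loss at $\hat J$ exceeds its tangent at $\hat J^0$ by at least $c|\theta|^2$. As $\nabla L(\hat J^0)=0$,
\[
cM|\theta|^2\le L(\hat J)-L(\hat J^0)\le\frac{\lambda N}2|\hat J^0|^2 .
\]
Thus $|\hat J-\hat J^0|^2\le K\lambda$ for all $\lambda>0$. Theorem~\ref{thm:inverse} holds for each fixed $\lambda$, and hence for $\lambda_N\to0$ sufficiently slowly. The corollary follows. \qed

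\end{document}
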